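# The cost of tuning many penalty parameters in polynomial time, with applications to additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing $J$ penalty parameters on a validation set is known to add an error of order $J\log n/n$ to the oracle risk. That guarantee applies to a global minimizer of a nonconvex validation loss, and it has been open how much of it an efficient procedure can retain. We answer this question for additive models with arbitrary convex penalties. The remainder is unchanged. The price of efficiency is a leading constant determined by the concurvity $\kappa$, the condition number of the design after each component is orthonormalized. When the training and validation designs match, our procedure uses polynomially many single-component fits to select penalty parameters with leading constant arbitrarily close to $\kappa$. It also returns an aggregated fit with leading constant arbitrarily close to $(\sqrt\kappa+1)^2/(4\sqrt\kappa)$. Both constants are optimal for every $\kappa>1$. Improving the first is NP-hard, and no polynomial-time estimator of any form improves the second if one-way functions exist. For generalized additive models with independent covariates, both constants equal one.

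## 1. Introduction

Consider the regression model $y=g^*(x)+\epsilon$. We estimate $g^*$ by a sum of $J$ components,
$$g(\theta)(x)=\sum_{j=1}^J\phi_j(x)^\top\theta^{(j)},$$
where $\phi_j$ may be a group of covariates or a spline basis. Each component has its own convex penalty, and the fit on training data $T$ is
$$\hat\theta(\lambda)=\arg\min_\theta\ \frac12\|y-g(\theta)\|_T^2+\sum_{j=1}^J\lambda_jP_j(\theta^{(j)}).\tag{1.1}$$
Here $\|\cdot\|_T^2$ is the mean square over $T$. The vector $\lambda\in\Lambda=[\lambda_{\min},\lambda_{\max}]^J$ is chosen with the help of a validation set $V$. The risk and the oracle risk are
$$R(\theta)=\|g^*-g(\theta)\|_V^2,\qquad \tilde R=\inf_{\lambda\in\Lambda}R(\hat\theta(\lambda)).$$

Bengio (2000) asked how much one overfits by optimizing many hyper-parameters. Feng and Simon (2019) showed that the statistical cost is small. If the fits are Lipschitz in $\lambda$, with a constant polynomial in the sample size $n$, the validation minimizer satisfies
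$$\text{risk}\ \le\ C\tilde R+O_p(J\log n/n)\tag{1.2}$$
for any $C>1$. On this basis they recommended models with many penalties. They also pointed out a gap in the argument and left it open. Inequality (1.2) concerns a global minimizer, the validation loss is not convex, and grid search takes time exponential in $J$. The guarantee is therefore out of reach precisely when $J$ is large.

We determine which inequalities of the form (1.2) can be achieved in polynomial time. The answer depends on the concurvity $\kappa\ge1$, which measures the dependence between components and ignores the dependence within them. For matching training and validation designs, the infimum of the achievable constants $C$ over all convex penalties is as follows.

| Procedure | Leading constant |
|---|---|
| Exhaustive search | $1$ |
| Polynomial time, any estimator | $C_\kappa=(\sqrt\kappa+1)^2/(4\sqrt\kappa)$ |
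| Polynomial time, estimator of the form $\hat\theta(\lambda)$ | $\kappa$ |

One procedure attains both polynomial-time constants. It needs neither smooth penalties nor a Lipschitz condition on the fits. The lower bounds rest on standard complexity assumptions, and they persist if the remainder is relaxed to $J^kn^{-1/k}$ for any fixed $k$. So nearly orthogonal components can be tuned efficiently at almost no loss, while no constant is achievable if the concurvity is unrestricted. The table also shows that it can be costly to insist on a single vector of penalty parameters. At $\kappa=9$ the two constants are $4/3$ and $9$.

Statistical guarantees for tuning several hyper-parameters generally assume exact minimization (Lecué and Mitchell, 2012; Feng and Simon, 2019; Le et al., 2026). Gradient methods scale to large $J$ but search locally (Bengio, 2000; Feng and Simon, 2018). Updating the penalty parameters inside the fitting iteration, as we do, is an old idea (Hastie and Tibshirani, 1990; Gu, 1992; see also Lopez-Ramos and Beferull-Lozano, 2020). We know of no comparison of those methods with the global oracle. For one penalty parameter, Ndiaye et al. (2019) certify a grid search, and Stephenson et al. (2021) prove that leave-one-out ridge loss is quasiconvex under conditions that include a nearly flat spectrum. Sharma (2026) shows that deciding whether the lasso can reach zero validation loss is NP-complete. That construction uses exponentially separated coefficients and does not exclude an inequality with a statistical remainder.

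Section 2 describes the procedure and states the upper and lower bounds. Section 3 treats examples, and Section 4 discusses limitations. Proofs are in the Supplementary Materials.

## 2. Oracle Inequalities

Let $X_T$ and $X_V$ be the design matrices, with $n_T$ and $n_V$ rows and $p$ columns, and let $n=n_T+n_V$. Put
$$G=X_T^\top X_T/n_T,\qquad H=X_V^\top X_V/n_V,\qquad b=X_T^\top y_T/n_T.$$
Throughout, $\lambda_{\min}>0$, and each $P_j$ is closed and convex with values in $[0,\infty]$ and $P_j(0)=0$.

**Definition 1.** Let $D$ be the block-diagonal part of a positive definite matrix $G$, with one block per component. The *concurvity* of $G$ is the ratio of the largest to the smallest eigenvalue of $D^{-1}G$.

For two components with largest canonical correlation $\rho$, the concurvity is $(1+\rho)/(1-\rho)$.

**Assumption 1.** The matrix $G$ is positive definite with concurvity at most $\kappa$, and $\omega^{-1/2}G\preceq H\preceq\omega^{1/2}G$ for some $\omega\ge1$.

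Both $\kappa$ and $\omega$ can be computed from the covariates. Section 3 gives conditions under which $\omega\to1$, and an extension to $p>n$. Under Assumption 1, some multiple $B=\mathrm{diag}(B_1,\dots,B_J)$ of $D$ satisfies
$$\kappa^{-1/2}B\preceq G\preceq\kappa^{1/2}B.\tag{2.1}$$
We write $\langle u,v\rangle=u^\top Gv$, $\|u\|^2=u^\top Gu$ and $|v|_B^2=v^\top Bv$.

### 2.1 A polynomial-time procedure

Given a current estimate $u$, let $v_\lambda(u)$ be the vector whose $j$th block is
$$\arg\min_v\ \Big\{v^\top(Gu-b)^{(j)}+\tfrac12v^\top B_jv+\lambda_jP_j(u^{(j)}+v)\Big\}.\tag{2.2}$$
This is a penalized least squares fit of one component, as in backfitting. It depends on $\lambda$ only through $\lambda_j$. Define also
$$c_\lambda(u)=\tfrac12(I+G^{-1}B)\,v_\lambda(u).$$
These single-component fits confine the joint fit to a ball.

**Lemma 1.** *For all $\lambda$ and $u$, the quantity $\varrho^2=\|c_\lambda(u)\|^2-|v_\lambda(u)|_B^2$ satisfies*
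$$\|\hat\theta(\lambda)-u-c_\lambda(u)\|^2\le\varrho^2\le(C_\kappa-1)\,|v_\lambda(u)|_B^2 .$$

The lemma comes from monotonicity of the subdifferential, the basic tool for splitting methods (Lions and Mercier, 1979; Giselsson and Boyd, 2017). Balls containing an uncomputed solution are also used by Ndiaye et al. (2019).

The useful feature of this particular ball is the following. For any point $Y$, the squared distance to the centre minus the squared radius is
$$\|Y-u-c_\lambda(u)\|^2-\varrho^2=\|Y-u\|^2+|v_\lambda(u)|_B^2-(Y-u)^\top(G+B)v_\lambda(u).$$
All interactions between the $\lambda_j$ have cancelled. The right side can therefore be minimized globally by $J$ one-dimensional searches.

Let $Y=H^{-1}X_V^\top y_V/n_V$ be the least squares estimate from the validation set. Define the score
$$\hat S_s(\lambda,u)=s\,|v_\lambda(u)|_B^2-(Y-u)^\top(G+B)v_\lambda(u).$$
Let $\Lambda_0$ consist of the numbers $\lambda_{\min}(1+1/n)^i\le\lambda_{\max}$ for $i=0,1,\dots$. Put $M=|\Lambda_0|\vee2$, so that $M\le2+2n\log(\lambda_{\max}/\lambda_{\min})$.

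**Procedure.** Choose $a\in(0,1]$ and an integer $N$. Set $\gamma=a/20$, $\eta=\gamma/(2C_\kappa)$ and $u_0=0$.

1. For $t=0,\dots,2N-1$, take $\lambda^t\in\arg\min_{\lambda\in\Lambda_0^J}\hat S_\gamma(\lambda,u_t)$ and set $u_{t+1}=u_t+\eta\,c_{\lambda^t}(u_t)$.
2. Let $\hat t$ maximize $\hat S_\gamma(\lambda^t,u_t)$ over $N\le t<2N$.
3. Return $\tilde\theta=u_{\hat t}$ and $\tilde\lambda\in\arg\min_{\lambda\in\Lambda_0^J}\hat S_1(\lambda,\tilde\theta)$.

Apart from linear algebra, the procedure solves (2.2) at most $2NJM$ times. It does not use the noise level.

**Theorem 1.** *Suppose Assumption 1 holds. Conditionally on $T$ and the validation covariates, let the validation errors be independent with $\mathbb Ee^{s\epsilon_i}\le e^{s^2\sigma^2/2}$ for all real $s$. There is a constant $K$, depending only on $a$ and $\kappa$, with the following property. For any $N\ge K\log n$ and $\delta\in(0,1)$, with conditional probability at least $1-\delta$,*
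$$R(\tilde\theta)\le(1+a)\,\omega\,C_\kappa\,\tilde R+\mathrm{Rem},\qquad R(\hat\theta(\tilde\lambda))\le(1+a)\,\omega\,\kappa\,\tilde R+\mathrm{Rem},$$
*where*
$$\mathrm{Rem}=K\omega\left(\sigma^2\,\frac{J\log M+\log(1/\delta)}{n_V}+\frac{\|y\|_T^2+\|g^*\|_V^2}{n}\right).$$

The function $g^*$ and the training responses are arbitrary, and $K$ is polynomial in $\kappa$ and $1/a$. The range of $\Lambda$ enters the remainder only through an iterated logarithm. Although the validation set is reused at every step, the remainder does not grow with $N$. The reason is that the iteration forgets its earlier choices at a geometric rate.

### 2.2 Optimality of the leading constants

The lower bounds hold even when the designs match exactly and each component is easy to fit.

**Definition 2.** A family of instances is *regular* if the following hold.

- The matrix $X_T=X_V$ is rational and invertible, so $\omega=1$. Also, $g^*=g(\theta^*)$ for some $\theta^*$.
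- The errors in $T$ and $V$ are i.i.d. For a fixed $\pi$, they equal $1$ and $-1$ with probability $\pi/2$ each, and $0$ otherwise.
- The parameter set is $\Lambda=[1/(8J),1]^J$, the penalties are polyhedral, and (2.2) can be solved in polynomial time.

An algorithm receives the data and a complete description of the penalties, and it may be randomized. We say that it *achieves* an inequality on a family if the inequality holds with probability at least $2/3$ on every instance.

**Theorem 2.** *Fix $\kappa>1$, $a\in(0,1)$ and an integer $k\ge1$. Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is a regular family with concurvity at most $\kappa$ on which no polynomial-time algorithm with output $\tilde\lambda\in\Lambda$ achieves*
$$R(\hat\theta(\tilde\lambda))\le(1-a)\,\kappa\,\tilde R+J^kn^{-1/k}.$$

**Theorem 3.** *Fix $\kappa>1$, $a\in(0,1)$ and an integer $k\ge1$. Suppose one-way functions exist. There is a regular family with concurvity at most $\kappa$ on which no polynomial-time algorithm with output $\tilde\theta\in\mathbb R^p$ achieves*
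$$R(\tilde\theta)\le(1-a)\,C_\kappa\,\tilde R+J^kn^{-1/k}.$$

Since $X_V$ is invertible, Theorem 3 covers every vector of predictions. This includes stacking, averaging, and methods that pool $T$ with $V$.

The obstruction in both theorems is purely computational. By Lemma 3 below and a union bound, exhaustive validation over $\Lambda_0^J$ has leading constant $1+a$ and a remainder of the order in Theorem 1.

## 3. Penalized regression models

For random covariates, the constants in Theorem 1 can be replaced by population quantities. Let $\phi=(\phi_1,\dots,\phi_J)$ and $\Sigma=\mathbb E\,\phi(x)\phi(x)^\top$. The dimensions $J$ and $p$ may grow with $n$.

**Corollary 1.** *Let the observations be i.i.d., with $\mathbb Ey^2=O(J)$ and errors as in Theorem 1 for a fixed $\sigma$. Suppose $n_T\asymp n_V$ and $\lambda_{\max}/\lambda_{\min}$ is polynomial in $n$. Suppose $\Sigma$ has concurvity at most $\kappa_0$, and $\phi(x)^\top\Sigma^{-1}\phi(x)\le L_n$ almost surely with $L_n\log(2p)=o(n)$. For every $a'>0$, the procedure can be run so that*
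$$R(\tilde\theta)\le(1+a')C_{\kappa_0}\tilde R+O_p\Big(\frac{J\log n}n\Big),\qquad R(\hat\theta(\tilde\lambda))\le(1+a')\kappa_0\tilde R+O_p\Big(\frac{J\log n}n\Big).$$

**Example 1 (Generalized additive models).** Let $\phi_j$ be a basis of mean-zero functions of the $j$th covariate, and treat the intercept as an unpenalized component. The penalties may be Sobolev norms, total variation, or shape constraints.

If the covariates are independent, $\Sigma$ is block diagonal and $\kappa_0=1$. Under the conditions of Corollary 1, inequality (1.2) then holds in polynomial time for every $C>1$. The simulations of Feng and Simon (2019) use independent covariates.

If the covariates have a Gaussian copula, the concurvity is at most the condition number of the latent correlation matrix (Guo and Zhang, 2022). This bound does not depend on the bases.

**Example 2 (Multiple elastic nets).** Give group $j$ the penalty $\lambda_{j1}\|\theta^{(j)}\|_1+\lambda_{j2}\|\theta^{(j)}\|_2^2$ and tune all $2J$ parameters. Each component now has at most $M^2$ candidate penalties. The proof of Theorem 1 applies unchanged with $M^2$ in place of $M$. Collinearity within a group has no effect on $\kappa$. The same argument covers any bounded number of penalties per component, as in the sparse group lasso.

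**Example 3 (More coefficients than observations).** Suppose that $Q\succeq0$ is block diagonal and that $\sum_j\lambda_jP_j(\theta^{(j)})-\frac12\theta^\top Q\theta$ is convex for all $\lambda\in\Lambda$. For ridge or Sobolev penalties, $Q$ can be the penalty matrix at $\lambda_{\min}$.

Move this quadratic term from the penalty to the loss. Theorem 1 then holds with $G+Q$, $H+Q$ and $R(\theta)+\theta^\top Q\theta$ in place of $G$, $H$ and $R(\theta)$. Corollary 1 holds for this risk with $\Sigma+Q$ in place of $\Sigma$. Now $L_n$ is an effective dimension, and $p$ may be much larger than $n$.

## 4. Discussion

The statistical cost of tuning an additive model depends on the number of penalty parameters. The additional cost of tuning it efficiently depends on the concurvity. When the concurvity is moderate, the case for using many penalties no longer needs a global minimizer of the validation loss. When it is large, the aggregated fit has a constant of order $\sqrt\kappa$, whereas no efficient choice of $\lambda$ can guarantee less than $\kappa$.

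The lower bounds are worst-case statements over convex penalties and sub-Gaussian errors, and they use specially constructed penalties. Smaller constants may be possible for ridge or lasso penalties alone. We do not claim that the dependence on $\omega$, or the constant $K$, is optimal. Our results concern a single split with no refitting. They do not cover penalties that couple different components, or the unmodified lasso with $p>n$, for which a restricted form of concurvity would presumably be needed.

## A. Supplementary Materials

### A.1 Proof of Theorem 1

In this subsection $C=C_\kappa$ and $P_\lambda(\theta)=\sum_j\lambda_jP_j(\theta^{(j)})$. The letter $K$ denotes constants that depend only on $a$ and $\kappa$. Let $F_\lambda(u)=u+\eta c_\lambda(u)$.

**Lemma 2.** *In the norm $\|\cdot\|$, the map $c_\lambda$ is $2C$-Lipschitz and $F_\lambda$ is $\sqrt{1-\eta}$-Lipschitz.*

*Proof of Lemmas 1 and 2.* If $c=\frac12(I+G^{-1}B)v$, then $\|c\|^2=\frac14v^\top(G+2B+BG^{-1}B)v$. On $[\kappa^{-1/2},\kappa^{1/2}]$, the function $(x+2+1/x)/4$ takes values in $[1,C]$. So (2.1) gives
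$$|v|_B^2\le\|c\|^2\le C|v|_B^2.\tag{A.1}$$

The optimality condition for (2.2) is $b-Gu-Bv_\lambda(u)\in\partial P_\lambda(u+v_\lambda(u))$. Take two points $u,u'$ and put
$$d=u-u',\qquad \bar v=v_\lambda(u)-v_\lambda(u'),\qquad \bar c=c_\lambda(u)-c_\lambda(u').$$
Monotonicity of $\partial P_\lambda$ gives $(Gd+B\bar v)^\top(d+\bar v)\le0$, that is,
$$\|d\|^2+2\langle d,\bar c\rangle+|\bar v|_B^2\le0.\tag{A.2}$$
At $u'=\hat\theta(\lambda)$ we have $v_\lambda(u')=0$. Completing the square in (A.2) and using (A.1) proves Lemma 1.

For general $u'$, (A.1) and (A.2) give $\|\bar c\|^2\le C|\bar v|_B^2\le2C\|d\|\|\bar c\|$. They also give
$$\|d+\eta\bar c\|^2\le(1-\eta)\|d\|^2-\eta(1-\eta C)|\bar v|_B^2\le(1-\eta)\|d\|^2.\qquad\square$$

**Lemma 3.** *For each $\lambda\in\Lambda$ there is $\lambda'\in\Lambda_0^J$ with $\|\hat\theta(\lambda)-\hat\theta(\lambda')\|^2\le\|y\|_T^2/(2n)$.*

*Proof.* Choose $\lambda'$ with $\lambda_j'\le\lambda_j\le(1+1/n)\lambda_j'$, and call the two fits $\theta$ and $\theta'$. Adding their subgradient inequalities gives
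$$\|\theta-\theta'\|^2\le\sum_j(\lambda_j-\lambda_j')\{P_j(\theta'^{(j)})-P_j(\theta^{(j)})\}\le P_{\lambda'}(\theta')/n.$$
Comparing $\theta'$ with $0$ in (1.1) shows that $P_{\lambda'}(\theta')\le\|y\|_T^2/2$. $\square$

We next control the reuse of the validation set. Condition on $T$ and the validation covariates, so that the maps $c_\lambda$ and $F_\lambda$ are fixed. Let $\theta^\circ$ minimize $R$ over $\mathbb R^p$, and put $\xi=Y-\theta^\circ=H^{-1}X_V^\top\epsilon_V/n_V$. For fixed $z$, the variable $\langle\xi,z\rangle$ is sub-Gaussian with variance proxy
$$\sigma^2z^\top GH^{-1}Gz/n_V\le\sigma^2\sqrt\omega\,\|z\|^2/n_V.\tag{A.3}$$
Define $w_t=\theta^\circ-u_t$ and
$$m_t=\max_{0\le i\le t}(1-\eta)^{i/4}\|w_{t-i}\|,\qquad \Delta^2=\frac{2\sigma^2\sqrt\omega\,\{J\log M+\log(8/\delta)\}}{n_V},\qquad\zeta=\frac{\gamma}{16C}.$$

**Lemma 4.** *There is a constant $K_0=K_0(a,\kappa)$ such that, with probability at least $1-\delta$, for all $t$ and all $\lambda\in\Lambda_0^J$,*
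$$2|\langle\xi,c_\lambda(u_t)\rangle|\le\tfrac\gamma2|v_\lambda(u_t)|_B^2+e_t,\qquad e_t:=\zeta m_t^2+K_0\Delta^2.$$

*Proof.* We chain over the length of the iteration's history. Set $z_0=\theta^\circ$ and $z_{t+1}=u_t$, and let
$$z_i=F_{\lambda^{t-1}}\circ\dots\circ F_{\lambda^{t-i}}(\theta^\circ),\qquad1\le i\le t.$$
For $i\le t$, Lemma 2 gives $\|z_i-u_t\|\le(1-\eta)^{i/2}\|w_{t-i}\|\le(1-\eta)^{i/4}m_t$. Write
$$c_\lambda(u_t)=c_\lambda(\theta^\circ)+\sum_{i=0}^t\{c_\lambda(z_{i+1})-c_\lambda(z_i)\}.$$
The first term has norm at most $\|c_\lambda(u_t)\|+2Cm_t$. It lies in a fixed set $\mathcal A_1$ of at most $M^J$ vectors.

The $i$th increment has norm at most $4C(1-\eta)^{i/4}m_t$. It is determined by $i+2$ grid vectors if $i<t$, and by $i+1$ grid vectors if $i=t$. It therefore lies in a fixed set $\mathcal A_{i+2}$, independent of $t$, with at most $2M^{J(i+2)}$ elements.

By (A.3) and a union bound, $|\langle\xi,z\rangle|\le\sqrt l\,\Delta\|z\|$ for all $l\ge1$ and $z\in\mathcal A_l$, except with probability at most $\sum_{l\ge1}4(\delta/8)^l\le\delta$. On this event,
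$$|\langle\xi,c_\lambda(u_t)\rangle|\le\Delta\big(\sqrt C\,|v_\lambda(u_t)|_B+K_1m_t\big),\qquad K_1=2C+4C\sum_{i\ge0}\sqrt{i+2}\,(1-\eta)^{i/4}.$$
The lemma follows with $K_0=2C/\gamma+K_1^2/\zeta$. $\square$

*Proof of Theorem 1.* Work on the event of Lemma 4. Let $r_\lambda=\|\hat\theta(\lambda)-\theta^\circ\|$, let $\lambda^*$ minimize it over $\Lambda_0^J$, and put $r=r_{\lambda^*}$. Define the noiseless score
$$S_s(\lambda,u)=\|\theta^\circ-u\|^2-2\langle\theta^\circ-u,c_\lambda(u)\rangle+s|v_\lambda(u)|_B^2.$$
Lemma 4 gives
$$S_{s-\gamma/2}(\lambda,u_t)-e_t\le\hat S_s(\lambda,u_t)+\|w_t\|^2\le S_{s+\gamma/2}(\lambda,u_t)+e_t.\tag{A.4}$$
Since $S_1(\lambda,u)=\|\theta^\circ-u-c_\lambda(u)\|^2-\varrho^2$, Lemma 1 and the triangle inequality give
$$S_1\le r_\lambda^2+2r_\lambda\varrho,\qquad r_\lambda\le\sqrt{S_1+\varrho^2}+\varrho.\tag{A.5}$$
In particular,
$$S_{2\gamma}(\lambda,u)\le r_\lambda^2+2r_\lambda\sqrt{C-1}\,|v_\lambda(u)|_B-(1-2\gamma)|v_\lambda(u)|_B^2\le\frac{Cr_\lambda^2}{1-2\gamma}.\tag{A.6}$$

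*Step 1: the iterates.* Expand $\|w_{t+1}\|^2$ and use (A.1), $\eta C=\gamma/2$ and (A.4). This gives
$$\|w_{t+1}\|^2\le(1-\eta)\|w_t\|^2+\eta S_{\gamma/2}(\lambda^t,u_t)\le\|w_t\|^2+\eta\{\hat S_\gamma(\lambda^t,u_t)+e_t\}.\tag{A.7}$$
Replacing $\lambda^t$ by $\lambda^*$ can only increase the last expression. By (A.4) and (A.6),
$$\|w_{t+1}\|^2\le(1-\eta)\|w_t\|^2+\eta\Big\{\frac{Cr^2}{1-2\gamma}+2K_0\Delta^2+2\zeta m_t^2\Big\}.$$
We claim that $\|w_t\|^2\le m_t^2\le A_t$ for all $t$, where
$$A_t=\frac1{1-2\zeta}\Big\{\frac{Cr^2}{1-2\gamma}+2K_0\Delta^2\Big\}+(1-\eta)^{t/2}\|\theta^\circ\|^2.$$
The claim holds at $t=0$. If $\|w_i\|^2\le A_i$ for all $i\le t$, then $m_t^2\le\max_i(1-\eta)^{i/2}A_{t-i}\le A_t$. The recursion then gives $\|w_{t+1}\|^2\le A_{t+1}$, because $1-\eta+2\zeta\eta\le1-3\eta/4\le\sqrt{1-\eta}$.

Put $E=\Delta^2+\|\theta^\circ\|^2/n$. If $N\ge(2/\eta)\log n$, we obtain
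$$\|\tilde\theta-\theta^\circ\|^2\le A_N\le\frac{Cr^2}{1-3\gamma}+KE.\tag{A.8}$$

*Step 2: the selected penalty parameters.* Let $\bar e=\zeta A_N+K_0\Delta^2$, so that $e_t\le\bar e$ for $t\ge N$. Summing (A.7) over $N\le t<2N$ gives
$$0\le A_N+\eta N\{\hat S_\gamma(\lambda^{\hat t},\tilde\theta)+\bar e\}.$$
If $N\ge1/(\eta\zeta)$, it follows that $\hat S_\gamma(\lambda,\tilde\theta)\ge-2\bar e$ for every grid vector $\lambda$. By (A.4), $S_{2\gamma}(\lambda,\tilde\theta)\ge-3\bar e$. Hence
$$Z_\lambda:=\frac{S_1(\lambda,\tilde\theta)+3\bar e}{1-2\gamma}\ \ge\ \max\big\{|v_\lambda(\tilde\theta)|_B^2,\ S_1(\lambda,\tilde\theta)\big\}.$$

We now compare $Z_\lambda$ with $r_\lambda^2$ in both directions. We have $\varrho^2\le(C-1)Z_\lambda$ and $\sqrt C+\sqrt{C-1}=\kappa^{1/4}$. So the second inequality in (A.5) gives
$$r_\lambda^2\le\sqrt\kappa\,Z_\lambda.\tag{A.9}$$
Since $4(C-1)=(\sqrt\kappa-1)(1-\kappa^{-1/2})$, the first inequality in (A.5) gives
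$$(1-2\gamma)Z_\lambda-3\bar e\le r_\lambda^2+\tfrac12(\sqrt\kappa-1)r_\lambda^2+\tfrac12(1-\kappa^{-1/2})Z_\lambda.$$
Rearranging and dividing by $(1+\kappa^{-1/2})/2\ge1/2$ yields
$$(1-4\gamma)Z_\lambda\le\sqrt\kappa\,r_\lambda^2+6\bar e.\tag{A.10}$$

By the definition of $\tilde\lambda$ and (A.4),
$$S_{1-\gamma/2}(\tilde\lambda,\tilde\theta)\le S_{1+\gamma/2}(\lambda^*,\tilde\theta)+2\bar e,$$
and so $(1-3\gamma)Z_{\tilde\lambda}\le Z_{\lambda^*}+2\bar e$. Combine this with (A.9), (A.10) and $\bar e\le\gamma r^2/8+KE$ to get
$$r_{\tilde\lambda}^2\le\frac{\kappa r^2+8\sqrt\kappa\,\bar e}{1-7\gamma}\le\frac{1+\gamma}{1-7\gamma}\,\kappa r^2+KE.\tag{A.11}$$

*Step 3: conversion to risk.* Lemma 3 gives $r^2\le(1+\gamma)\inf_\Lambda r_\lambda^2+K\|y\|_T^2/n$. Our choice of $\gamma$ gives $(1+\gamma)^2/(1-7\gamma)\le1+a$. Finally,
$$R(\theta)-R(\theta^\circ)=(\theta-\theta^\circ)^\top H(\theta-\theta^\circ),\tag{A.12}$$
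which is within a factor $\sqrt\omega$ of $\|\theta-\theta^\circ\|^2$. Taking $\theta=0$ shows that $\|\theta^\circ\|^2\le\sqrt\omega\|g^*\|_V^2$. Substituting these facts into (A.8) and (A.11), and using $R(\theta^\circ)\ge0$, proves the theorem. $\square$

### A.2 A penalty that acts as a switch

Both lower bounds use components whose penalty parameter selects a vector from a prescribed list.

From now on, $|\cdot|$ is the Euclidean norm and $X=X_T=X_V$. After rescaling the penalties, the training criterion is $\frac12|y_T-X\theta|^2+P_\lambda(\theta)$. Write $\mathcal L(\theta)=|X(\theta-\theta^*)|^2=n_VR(\theta)$. We take $\pi$ to be a power of $1/2$, and limits are as $J\to\infty$. Put
$$\alpha=J^{k(k+10)},\qquad d=\alpha^2J^9,\qquad\tau=J^{-6},\qquad\Theta=4\pi d\tau.$$
All our instances have $n=O(\alpha^2J^{10})$, which is polynomial in $J$. On the scale of $\mathcal L$, the permitted remainder is
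$$n_VJ^kn^{-1/k}=O(J^{k+10}\alpha^{2-2/k})=o(\alpha^2).\tag{A.13}$$

Let $z_0=0,z_1,\dots,z_m\in\mathbb Q^q$, with $m\le J$. A *switch* with these vertices is a component with coefficients $(h,\psi)\in\mathbb R^q\times\mathbb R^d$ and penalty
$$P(h,\psi)=\min\Big\{\Theta\sum_i\mu_ii^2:\ h=\sum_i\mu_iz_i,\ \ |\psi|_\infty\le\tau\sum_i\mu_ii\Big\}.$$
The minimum is over probability vectors $\mu$ on $\{0,\dots,m\}$, and equals $\infty$ if none is feasible. This penalty is polyhedral, nonnegative and zero at the origin. For it, (2.2) is a convex quadratic program of polynomial size.

The auxiliary vector $\psi$ has true value zero. It is observed through an identity design in $d$ rows of its own and appears in no other row. Let $\Phi$ be half the training residual sum of squares over the non-auxiliary rows.

**Lemma 5.** *Suppose that each switch satisfies $|z_i^\top\nabla_h\Phi|\le\alpha^2J$ for all $i$, whenever all penalties are finite. For large $J$ the following hold.*

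1. *For every $\lambda\in\Lambda$, each fitted $h$ lies on the polygonal path through $z_0,\dots,z_m$. The auxiliary rows contribute at most $\alpha^2$ to $\mathcal L(\hat\theta(\lambda))$ in total.*
2. *Let $\ell_0=1$ and $\ell_i=1/(8i)$ for $i\ge1$. With probability $1-o(1)$, every switch with penalty parameter $\ell_i$ has fitted value $h=z_i$, whatever the other penalty parameters are.*

*Proof.* Consider switch $j$, and fix the other components at their fitted values. Let $Z$ count the nonzero training responses in its auxiliary rows, and let $\bar\mu=\sum_i\mu_ii$. Given $\mu$, the best $\psi$ is $\tau\bar\mu$ times those responses. Hence $|\psi|^2\le d\tau^2J^2=\alpha^2/J$, and the optimal $\mu$ minimizes
$$\Phi\Big(\sum_i\mu_iz_i\Big)+\tfrac12Z(1-\tau\bar\mu)^2+\lambda_j\Theta\sum_i\mu_ii^2.$$
Up to a term independent of $i$, the derivative in $\mu_i$ is
$$\lambda_j\Theta(i-x)^2+b_i,\qquad x=\frac{Z}{8\lambda_j\pi d},\qquad b_i=z_i^\top\nabla_h\Phi+Z\tau^2\bar\mu i.$$
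Here $|b_i|\le2\alpha^2J$, while $\lambda_j\Theta\ge\pi\alpha^2J^2/2>8\alpha^2J$ for large $J$.

The optimal $\mu$ is supported on the indices with smallest derivative. If its support contained $i$ and $i'\ge i+2$, the derivative at $i+1$ would be smaller by at least $\lambda_j\Theta-4\alpha^2J>0$. This proves part 1.

If $|x-i|\le1/4$, every other derivative exceeds the $i$th by at least $\lambda_j\Theta/2-4\alpha^2J>0$, so $h=z_i$. For $\lambda_j=\ell_i$, this is the case whenever $|Z/(\pi d)-1|\le1/(4J)$. By Chebyshev's inequality, that bound holds for all switches except with probability at most $16J^3/(\pi d)=o(1)$. $\square$

### A.3 Proof of Theorem 2

We use a result of Briët, Regev and Saket (2017, Section 3), which builds on Guruswami et al. (2016). It is the real case of their completeness and soundness lemmas, applied to the identity map from $\ell_2^q$ to $\ell_\infty^q$. Their hypotheses hold for this map because it preserves the norms of basis vectors and $|x|_\infty\le|x|_4\le|x|$.

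**Lemma 6 (Briët, Regev and Saket).** *For every $\zeta>0$ there is an integer $q$ for which the following problem is NP-hard. Given a rational subspace $\mathcal W\subseteq(\mathbb R^q)^r$, distinguish between two cases.*

- *YES: $\mathcal W$ contains a vector whose $r$ blocks are all standard basis vectors.*
- *NO: every $f\in\mathcal W$ satisfies $\sum_{j=1}^r|f^{(j)}|_\infty\le\zeta\sqrt r\,|f|$.*

*Construction.* Take $\pi=1/2$, and choose $\zeta$ so small that
$$(1-2\zeta)\kappa>1,\qquad\frac{1-a}{1-2\zeta}<1-\zeta-4\zeta^2.\tag{A.14}$$
Replace $\mathcal W$ by $\{(f,\dots,f):f\in\mathcal W\}$, using $r_0\ge1/\zeta$ copies, with $r_0$ large enough for Lemma 5 and the limits below. Both cases of Lemma 6 are preserved, now with $J=rr_0$ blocks. The orthogonal projection $\Pi$ onto the new subspace is rational, and its diagonal blocks have norm at most $1/r_0\le\zeta$.

Choose a polygonal path in $\mathbb R^q$, with rational vertices $x_0,\dots,x_m$ that include all the standard basis vectors. Require every point $x$ on the path to satisfy $|x|_1\le2$ and $|x|^2\ge1-\zeta$. A fine approximation of the quarter circles between successive basis vectors will do, and $m$ depends only on $q$ and $\zeta$.

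Let all $J$ components be switches with vertices $z_i=\alpha(x_i-x_0)$ and true value $h^{*(j)}=-\alpha x_0$. For $h=(h^{(1)},\dots,h^{(J)})$, use the design
$$I-(1-\nu)\Pi,$$
where $\nu\in(0,1)$ is rational and $(1-2\zeta)\kappa\le\nu^{-2}\le(1-\zeta)\kappa$.

The eigenvalues of $X^\top X$ lie in $[\nu^2,1]$, and those of its diagonal blocks lie in $[1-\zeta,1]$. So the concurvity is at most $\kappa$. When the penalties are finite, $|\nabla_h\Phi|\le2\alpha\sqrt J+\sqrt{qJ}$. Since $|z_i|\le4\alpha$, Lemma 5 applies.

*The gap.* Every fit has $h-h^*=\alpha x$, where each block of $x$ lies on the path. Therefore
$$0\le\mathcal L(\hat\theta(\lambda))-\alpha^2\{|x|^2-(1-\nu^2)|\Pi x|^2\}\le\alpha^2.$$
In the NO case,
$$|\Pi x|^2=x^\top\Pi x\le2\sum_j|(\Pi x)^{(j)}|_\infty\le2\zeta\sqrt J\,|\Pi x|.$$
Hence every $\lambda$ has $\mathcal L(\hat\theta(\lambda))\ge(1-\zeta-4\zeta^2)\alpha^2J$.

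In the YES case, with probability $1-o(1)$, some $\lambda$ makes $x$ the vector given by Lemma 6. Then $n_V\tilde R\le\nu^2\alpha^2J+\alpha^2$. By (A.13), an algorithm achieving the inequality of Theorem 2 would return, with probability at least $2/3-o(1)$, a vector $\tilde\lambda$ with
$$\mathcal L(\hat\theta(\tilde\lambda))\le\Big\{\frac{1-a}{1-2\zeta}+o(1)\Big\}\alpha^2J.$$

Given $\mathcal W$, we can simulate the data, run the algorithm, compute $\hat\theta(\tilde\lambda)$ by quadratic programming, and evaluate $\mathcal L$. By (A.14), this separates the two cases in randomized polynomial time with one-sided error. It follows that $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

### A.4 Proof of Theorem 3

The signal will be pseudorandom, and the switches can spell out an encoding of its seed. Concurvity passes that encoding to one further component, whose penalty then recovers part of the signal. The use of codes and pseudorandomness to separate efficient from unrestricted learning goes back to Decatur et al. (1999). Here the mechanism must be built from a tractable convex penalty, with no loss in the constant.

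*Constants.* Choose rational $\rho,\nu\in(0,1)$ with $\rho^2+\nu^2=1$ and $\kappa':=(1+\rho)/(1-\rho)\le\kappa$. Put $\beta=(1-\nu)/(1+\nu)$. Then
$$1-\beta=\nu(1+\beta)=1/C_{\kappa'}.$$
Rational points are dense on the circle. We may therefore take $\kappa'$ close enough to $\kappa$, and $\pi$ small enough, that
$$(1-a)C_\kappa\big(\sqrt{1-\beta}+2\sqrt\pi\big)^2<1-a/2<1-53\pi.\tag{A.15}$$
For a seed length $\ell\to\infty$, choose a prime $q\in[\ell^5,2\ell^5]$ and let $J=q+1$. Put
$$\bar\alpha=\frac{\rho\alpha}{1+\nu},\qquad W=\frac{\nu\alpha^2q}{\beta},\qquad L=\lfloor W/\pi^3\rfloor.$$
These constants satisfy
$$\rho\alpha-\bar\alpha=\nu\bar\alpha,\qquad\bar\alpha^2=\beta\alpha^2,\qquad\nu\bar\alpha^2q=\beta^2W.\tag{A.16}$$

*Code and signal.* Regard a seed $s\in\{0,1\}^\ell$ as the coefficients of a polynomial of degree less than $\ell$ over $\mathbb F_q$. Let $u_s\in\{0,1\}^{\mathbb F_q\times\mathbb F_q}$ be the indicator of its graph. Then $|u_s|^2=q$, and $u_s^\top u_{s'}<\ell$ for $s\ne s'$.

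One-way functions yield pseudorandom generators of any polynomial stretch (Håstad et al., 1999). Multiplying disjoint groups of output bits gives a polynomial-time map $s\mapsto w_s\in\{0,1\}^L$. For uniform $s$, no polynomial-time test distinguishes $w_s$ from $L$ independent Bernoulli$(\pi^3)$ variables with non-negligible advantage. In particular, $\big||w_s|^2-W\big|\le W^{2/3}$ for all but an $o(1)$ fraction of seeds. Call those seeds *typical*.

*Instance.* The first $q$ components are switches whose vertices are $0$ and $\alpha$ times the standard basis vectors of $\mathbb R^q$. Together they give a vector $h\in\mathbb R^{q^2}$. The last component has coefficients $(\chi,f)\in\mathbb R^{q^2}\times\mathbb R^L$. The non-auxiliary rows have means
$$\nu h,\qquad\chi-\rho h,\qquad f.$$
The diagonal blocks of $X^\top X$ are identity matrices, and its extreme eigenvalues are $1\pm\rho$. So the concurvity is $\kappa'$. The true value of $f$ is $w_s$, and all other true coefficients are zero.

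Let $U_t=\{\chi\in[0,1]^{q^2}:\sum_i\chi_i\le t\}$, and define
$$\mathcal K_0=\bar\alpha\big(U_{q/\ell}+\ell^{-1}U_{\ell q}\big)\times[0,\beta]^L,\qquad o_s=(\bar\alpha u_s,\beta w_s),$$
$$\mathcal K=\mathrm{conv}\big(\mathcal K_0\cup\{o_s:s\in\{0,1\}^\ell\}\big).$$
The last penalty is $P_J(\chi,f)=\sum_if_i$ on $\mathcal K$, and $\infty$ elsewhere. It is nonnegative and zero at the origin. Neither the design nor the penalties depend on the true seed. When the penalties are finite, each coordinate of $\nabla_h\Phi$ is at most $2+\alpha+2\bar\alpha\le5\alpha$ in absolute value, so Lemma 5 applies.

*Step 1: the family is regular.* We first show how to maximize a linear function with coefficients $(r,r')$ over $\mathcal K$ in polynomial time. Let $I$ index the $\ell q$ largest entries of $r$.

Suppose $u_s$ has at most $q/\ell$ ones in $I$. Its restriction to $I$ lies in $U_{q/\ell}$. Its remaining ones contribute to $r^\top u_s$ at most
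$$q\Big(\frac1{\ell q}\sum_{i\in I}r_i\Big)_+\le\ell^{-1}\max_{\chi\in U_{\ell q}}r^\top\chi.$$
Since $\beta w_s\in[0,\beta]^L$, the point $o_s$ does not beat the maximum over $\mathcal K_0$. That maximum is a linear program.

The remaining seeds can be listed. Given $m$ distinct points of $\mathbb F_q^2$, the algorithm of Guruswami and Sudan (1999) finds in polynomial time all polynomials of degree at most $\ell$ that pass through more than $\sqrt{\ell m}$ of them. Here $m=\ell q$ and $q/\ell>\ell\sqrt q$, so it applies. We then evaluate the linear function at $o_s$ for each listed seed.

Thus $\mathcal K$ has a polynomial-time linear optimization oracle, and its vertices have polynomial bit length. By the equivalence of optimization and separation, the ellipsoid method minimizes a strictly convex quadratic over $\mathcal K$ to any number of digits in polynomial time (Grötschel et al., 1988). The minimizer is rational with polynomial bit length, so rounding recovers it exactly. This solves (2.2).

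*Step 2: the oracle risk.* Let $s$ be typical. By Lemma 5, with probability $1-o(1)$ we can set the switches so that $h=\alpha u_s$. Take $\lambda_J=1$. Let $\epsilon'$ and $\epsilon''$ be the training errors in the rows with means $\chi-\rho h$ and $f$. The fitted $(\chi,f)$ is then the Euclidean projection onto $\mathcal K$ of
$$x=(\rho\alpha u_s+\epsilon',\ w_s+\epsilon''-\mathbf 1).$$

Obtain $x^\circ$ from $x$ by deleting $\epsilon'$, and deleting $\epsilon''$ on the support of $w_s$. Since $q^2=o(W)$, we have $|x-x^\circ|^2\le2\pi W$ with probability $1-o(1)$.

By (A.16), the first block of $x^\circ-o_s$ is $\nu\bar\alpha u_s$. Its second block equals $-\beta$ on the support of $w_s$ and is nonpositive elsewhere. Hence
$$(x^\circ-o_s)^\top o_s=\nu\bar\alpha^2q-\beta^2|w_s|^2=o(W).$$
For $z\in\mathcal K_0$, and for $z=o_{s'}$ with $s'\neq s$,
$$(x^\circ-o_s)^\top z\le\nu\bar\alpha^2\max(2q/\ell,\ell)=o(W).$$
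The projection $z^\circ$ of $x^\circ$ onto $\mathcal K$ therefore satisfies
$$|z^\circ-o_s|^2\le(x^\circ-o_s)^\top(z^\circ-o_s)\le o(W).$$
Projections are nonexpansive, so the fitted $(\chi,f)$ is within $\sqrt{3\pi W}$ of $o_s$.

If $(\chi,f)$ were exactly $o_s$, the non-auxiliary rows would contribute
$$\nu^2\alpha^2q+\nu^2\bar\alpha^2q+(1-\beta)^2|w_s|^2=\{\beta\nu(1+\beta)+(1-\beta)^2+o(1)\}W=\{1-\beta+o(1)\}W$$
to $\mathcal L$. The auxiliary rows add at most $\alpha^2=o(W)$, and the columns of the last component are orthonormal. So, with probability $1-o(1)$,
$$n_V\tilde R\le\big(\sqrt{1-\beta}+2\sqrt\pi\big)^2W.$$

Suppose an algorithm achieves the inequality of Theorem 3, and let $\tilde f$ be its estimate of $f$. By (A.13) and (A.15), for a uniform seed,
$$\Pr\{|\tilde f-w_s|^2\le(1-a/2)W\}\ge2/3-o(1).\tag{A.17}$$

*Step 3: a random signal cannot be estimated.* Run the same algorithm, with the same time limit, after replacing the true value $w_s$ by a vector $w$ of independent Bernoulli$(\pi^3)$ variables.

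Let $\mathcal I$ be the set of coordinates of $f$ whose training and validation responses both equal $1$. Given the data and the algorithm's random bits, the $w_i$ with $i\in\mathcal I$ are independent Bernoulli$(\vartheta)$, where
$$\vartheta=\frac{\pi^3(1-\pi)^2}{\pi^3(1-\pi)^2+(1-\pi^3)\pi^2/4}\le5\pi.$$
Let $e$ be a unit vector parallel to $\tilde f_{\mathcal I}$, chosen arbitrarily if $\tilde f_{\mathcal I}=0$. Then
$$|\tilde f-w|^2\ge|w_{\mathcal I}|^2-(e^\top w_{\mathcal I})^2.$$
The first term is $\{(1-\pi)^2+o_p(1)\}W$. For the second, $\vartheta\,\mathbb E|\mathcal I|=\mathbb E|w_{\mathcal I}|^2\le W$, so
$$\mathbb E(e^\top w_{\mathcal I})^2\le\vartheta+\vartheta^2\,\mathbb E|\mathcal I|\le5\pi(1+W).$$
By Markov's inequality, $|\tilde f-w|^2\ge(1-53\pi)W$ with probability at least $0.9-o(1)$.

Now consider the test that takes a vector $w$, simulates data with signal $w$, runs the algorithm, and accepts if $|\tilde f-w|^2\le(1-a/2)W$. It runs in time polynomial in $\ell$. By (A.17), it accepts $w_s$ with probability at least $2/3-o(1)$. By (A.15), it accepts a truly random $w$ with probability at most $0.1+o(1)$. This contradicts pseudorandomness. $\square$

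### A.5 Examples: detailed derivations

*Corollary 1.* We use the matrix Chernoff inequality (Tropp, 2012). Consider $m$ i.i.d. positive semidefinite $p\times p$ matrices with mean $I$ and norm at most $L$. For $t\in(0,1)$, their average is within $t$ of $I$ in operator norm, except with probability at most $2p\exp\{-mt^2/(3L)\}$.

Applied to $\Sigma^{-1/2}\phi\phi^\top\Sigma^{-1/2}$, this shows that $G$ and $H$ both lie between $(1-o_p(1))\Sigma$ and $(1+o_p(1))\Sigma$. The same bounds hold for their diagonal blocks. So Assumption 1 holds with probability tending to one, for any fixed $\kappa>\kappa_0$ and $\omega>1$. Also $\log M=O(\log n)$ and $\|y\|_T^2+\|g^*\|_V^2=O_p(J)$. Apply Theorem 1 with $a$, $\kappa-\kappa_0$ and $\omega-1$ small enough. $\square$

*Example 3.* The remaining penalty is convex and separates over components, so Lemmas 1 to 3 hold with $G+Q$ in place of $G$. Take $Y=(H+Q)^{-1}X_V^\top y_V/n_V$, and let $\theta^\circ$ minimize $R(\theta)+\theta^\top Q\theta$.

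Identity (A.12) holds for this risk with $H+Q$. The bound in (A.3) holds because $(H+Q)^{-1}H(H+Q)^{-1}\preceq(H+Q)^{-1}$. The rest of the proof of Theorem 1 is unchanged. For the corollary, apply the matrix Chernoff inequality to $(\Sigma+Q)^{-1/2}(\phi\phi^\top+Q)(\Sigma+Q)^{-1/2}$, whose norm is at most $L_n+1$. $\square$
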